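# Optimal Offline Reinforcement Learning up to Constants via Recursive Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how many logged episodes are needed to learn a near-optimal policy in a finite-horizon tabular MDP with stationary transitions. Let $B$ bound the optimal value, and let $d$ be the coverage level of the behavior policy. The answer is
$$\Theta\left(\frac{B^2}{d\epsilon^2}\log\frac{\min\{SA,1/d\}}{\delta}\right)$$
for every accuracy $\epsilon\le B/256$ and failure probability $\delta\le1/4$. There is no lower-order term, and the horizon $H$ enters only through $B$. For $B=H$, this sharpens the $\widetilde O(H^2/d_m\epsilon^2)$ bound of Yin, Bai and Wang (2021), which was proved for $\epsilon\le1$. Our algorithm runs in polynomial time and returns a deterministic Markov policy. It applies variance reduction recursively to blocks of the horizon, and the blocks share their samples.

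## 1 Introduction

In offline reinforcement learning (RL), a learner must choose a policy from episodes that another policy has already generated. No further data can be requested, so the basic question is how many episodes are enough.

When the transition kernel is stationary, transitions from all $H$ steps can be pooled. Pooling makes the analysis difficult, because the estimated value function then depends on the samples used to back it up. Yin, Bai and Wang (2021) addressed this setting with their double variance reduction algorithm, OPDVR. Their main theorem gives $\widetilde O(H^2/d_m\epsilon^2)$ episodes for rewards in $[0,1]$ and $\epsilon\le1$. Later analyses of the plug-in policy allow larger $\epsilon$, but add a term that grows polynomially with the number of states (Ren et al., 2021; Yin and Wang, 2021). All these bounds contain factors of $\log H$ that their lower bounds do not. This leaves the following question.

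> *What is the exact order of the number of episodes, at every accuracy and confidence level?*

**Our contributions.**

- We give an algorithm, Recursive Variance Reduction (RVR), that needs $O(B^2\log(m/\delta)/d\epsilon^2)$ episodes for every $\epsilon\in(0,B]$, where $m=\min\{SA,1/d\}$ (Theorem 4.1). Rewards may depend on time, and only the *expected* return has to be bounded.
- We prove a matching lower bound, including the logarithm (Theorem 4.2).
- With a generative model, RVR needs $O(HB^2\log(SA/\delta)/\epsilon^2)$ samples per state-action pair (Corollary 3.2).

**Table 1.** Episode complexity with stationary transitions, omitting universal constants. Section 2.1 relates the coverage parameters of these papers.

| Result | Conditions | Episodes |
|---|---|---|
| OPDVR (Yin, Bai and Wang, 2021) | rewards in $[0,1]$, $\epsilon\le1$ | $\frac{H^2}{d\epsilon^2}\log\frac{\sqrt H}{\epsilon}\,\log\frac{HSA\log(\sqrt H/\epsilon)}{\delta}$ |
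| Plug-in (Yin and Wang, 2021) | rewards in $[0,1]$ | $\big(\frac{H^2}{d\epsilon^2}+\frac{H^{5/2}\sqrt S}{d\epsilon}\big)\log\frac{HSA}{\delta}$ |
| Plug-in (Ren et al., 2021) | return at most $B$ almost surely | $\big(\frac{B^2}{d\epsilon^2}+\frac{SB}{d\epsilon}\big)\,\mathrm{polylog}(H,S,A,\frac1\delta)$ |
| Lower bound (Yin, Bai and Wang, 2021) | small $\epsilon$, constant $\delta$ | $\frac{H^2}{d\epsilon^2}$ |
| **RVR (Theorem 4.1)** | $V^\star\le B$, $\epsilon\le B$ | $\frac{B^2}{d\epsilon^2}\log\frac m\delta$ |
| **Lower bound (Theorem 4.2)** | $\epsilon\le B/256$ | $\frac{B^2}{d\epsilon^2}\log\frac m\delta$ |

**Related work.** The closest result is that of Ren et al. (2021), who asked whether the factor $S$ in their bound can be removed. Li et al. (2020) covered all accuracies for discounted and non-stationary MDPs with a generative model, and listed the stationary finite-horizon case as open. Li et al. (2024) treated the discounted and non-stationary cases offline.

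Earlier bounds that are entirely free of $H$ pay a high power of $S$. For $B=1$, Li, Wang and Yang (2021) use $O(S^6A^4\log(1/\delta)/\epsilon^3)$ batches of $H$ simulator calls. Corollary 3.2 reduces this to $O(SA\log(SA/\delta)/\epsilon^2)$. In the online problem, Zhou et al. (2026) obtain regret $\widetilde O(\sqrt{SAn}+S^8A^3)$ over $n$ episodes.

For discounted and average-reward MDPs, Zurek and Chen (2026) found the sharp logarithm under non-adaptive sampling. Chen, Lu and Zhang (2026) gave model-free algorithms for those settings that are optimal up to logarithms, using error halving and a dyadic schedule. Those settings have stationary optimal policies, whereas ours requires a separate decision rule for each step.

We use several known ideas. Variance reduction with error halving is due to Sidford et al. (2018), and we express it through the reward shaping of Ng, Harada and Russell (1999). The total-variance argument and the self-loop hard instance follow Azar, Munos and Kappen (2013). Geometrically allocated failure probabilities appear in median elimination (Even-Dar, Mannor and Mansour, 2006). Using half of the episodes to decide how to subsample the other half follows Li et al. (2024). The new ingredients are the recursion over blocks that share samples and a class of problems that is closed under this recursion.

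**Paper organization.** Section 2 sets up the problem, Section 3 presents the algorithm, and Section 4 states the main theorems. Section 5 discusses extensions and limitations. The appendix contains the full proofs.

## 2 Preliminaries

The MDP has $S$ states, $A$ actions, horizon $H$, and an unknown kernel $P$ that is the same at every step. The rewards $r_t(s,a)\ge0$ are known; Section 5 treats unknown rewards. We write $z=(s,a)$ for a state-action pair and $\|\cdot\|$ for the maximum norm.

**Values and variances.** For a function $f$ on states, let
$$(Pf)(z)=\sum_{s'}P(s'|z)f(s'),\qquad \sigma_f=P(f^2)-(Pf)^2 .$$
Let $V_t^\pi(s)$ be the expected reward of $\pi$ over steps $t,\dots,H$ when $s_t=s$, and let $V_t^\star=\max_\pi V_t^\pi$. We assume $\|V_t^\star\|\le B$ for all $t$. For rewards in $[0,1]$ one can take $B=H$.

### 2.1 Offline learning problem

The learner receives $n$ independent episodes of an unknown behavior policy $\mu$, started from a fixed initial distribution. A policy $\hat\pi$ is *$\epsilon$-optimal* if $\|V_1^\star-V_1^{\hat\pi}\|\le\epsilon$.

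Let $d_t^\mu(z)$ be the probability that an episode uses $z$ at step $t$, and put $\bar d^\mu=\frac1H\sum_t d_t^\mu$. For $d\in(0,1]$, let $V_t^{[d]}(s)$ be the largest expected reward that a policy can collect from $(t,s)$ before it first uses a pair with $\bar d^\mu(z)<d$.

**Assumption 2.1 (Coverage at level $d$).** $V_1^{[d]}=V_1^\star$.

This holds whenever some optimal policy uses only pairs with $\bar d^\mu(z)\ge d$. Ren et al. (2021) and Yin and Wang (2021) also measure coverage by time-averaged occupancy.

Yin, Bai and Wang (2021) define $d_m$ as the smallest positive $d_t^\mu(z)$. Their stationary analysis gains its factor $H$ from the bound $\sum_t d_t^\mu(z)\ge Hd_m$ on the pairs used by an optimal policy. That condition gives Assumption 2.1 with $d=d_m$.

## 3 Recursive variance reduction

In this section the samples are independent. Let $\mathcal Z$ be the set of available pairs, with at least one action per state. A *column* consists of one independent draw from $P(\cdot|z)$ for each $z\in\mathcal Z$. Section 4 extracts columns from episodes.

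### 3.1 Review: variance reduction as reward shaping

Given reference values $V_t$, replacing $r_t$ by $r_t+PV_{t+1}-V_t$ preserves the optimal policies and changes the optimal values to $V_t^\star-V_t$. Variance reduction estimates $PV_{t+1}$ from fresh data and then solves the shaped problem. Since the shaped problem has small values, solving it to constant relative accuracy halves the error.

The expensive part is this coarse solve. Using new samples at each of the $H$ steps restores independence, but the cost dominates unless $\epsilon$ is small.

### 3.2 The algorithm

Estimating optimal *values* is easier than learning a policy: the plug-in estimate reaches constant relative accuracy with $O(H\log(|\mathcal Z|/\delta))$ columns. We cut the horizon into $K$ blocks and use these estimates as terminal values. No block then needs the output of another, so **all blocks can use the same columns**.

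Each block must be solved to relative accuracy of order $1/K$. Variance reduction achieves this with $O(\log K)$ coarse solves of length $H/K$. Ignoring the confidence factor, the cost of a coarse solve therefore satisfies
$$\mathrm{cost}(H)\le O(K^2H)+O(\log K)\cdot\mathrm{cost}(H/K).$$
For a large constant $K$, the solution is linear in $H$.

To make this precise, define a *task* $(I,c,f)$ to consist of an interval $I$ of steps ending at $b$, real-valued rewards $(c_t)_{t\in I}$, and a terminal value $f$. Its kernel is $P$. An array $Q=(Q_t)_{t\in I}$ has *values* $V_t(s)=\max_aQ_t(s,a)$, with $V_{b+1}=f$. Set
$$K=2^{12},\qquad \theta=2^{-21},\qquad \ell(\delta)=\log(3|\mathcal Z|/\delta).$$
The call $\mathrm{Fresh}(T,\beta,\delta)$ returns the empirical kernel of the next $\lceil600\,T\ell(\delta)/\beta^2\rceil$ unused columns. In both procedures below, $|I|$ is a power of $K$.

**Algorithm 1: $\mathrm{Refine}(I,c,f,J,\delta)$**

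1. Put $\delta_j=2^{-(J-j+1)}\delta$ and $Q^1=\mathrm{Split}(I,c,f,\delta_0)$.
2. For $j=1,\dots,J-1$, with $V^j$ the values of $Q^j$:
   - let $\hat P=\mathrm{Fresh}(|I|,2^{-j}/40,\delta_j)$;
   - let $c_t^j(s,a)=c_t(s,a)+(\hat PV^j_{t+1})(s,a)-V_t^j(s)$;
   - let $Q^{j+1}=V^j+\mathrm{Split}(I,c^j,0,\delta_j)$.
3. Return $Q^J$.

**Algorithm 2: $\mathrm{Split}(I,c,f,\delta)$**

1. Let $\hat P=\mathrm{Fresh}(|I|,\theta,\delta/2)$. If $|I|=1$, return $c+\hat Pf$.
2. Compute $\hat V_{b+1}=f$ and $\hat V_t=\max_a(c_t+\hat P\hat V_{t+1})$ for $t\in I$.
3. Cut $I$ into consecutive equal blocks $I_1,\dots,I_K$, where $I_k$ ends at $b_k$.
4. Compute $Q^{(k)}=\mathrm{Refine}(I_k,c,\hat V_{b_k+1},21,\delta/(2K))$ for each $k$. These $K$ calls all read the same, previously unused, columns.
5. Return the concatenation of $Q^{(1)},\dots,Q^{(K)}$.

### 3.3 Guarantee with independent samples

Shaped rewards have both signs and can be large, so we need a notion of scale that survives shaping. For an array $Q$, define the *gaps* and *residuals*
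$$g_t(s,a)=V_t(s)-Q_t(s,a)\ge0,\qquad \xi_t=Q_t-c_t-PV_{t+1}.$$
A *run* $\rho$ starts at some step $t\in I$ in some state and follows a deterministic Markov policy under the true kernel. For an array $x$, write $\rho[x]=\mathbb E\sum_{t'=t}^b x_{t'}(s_{t'},a_{t'})$. Let $\phi(u,G)=\sqrt{u(u+G)}$. For $u>0$ we use three terms.

- $Q$ is **$u$-controlled** if $\rho[|\xi|]\le u+\frac12\rho[g]$ for every run.
- $Q$ has **defect at most $u$** if $\rho[|\xi|]\le\phi(u,\rho[g])$ for every run. This implies that $Q$ is $u$-controlled.
- A task has **size at most $u$** if $\|f\|\le u$ and some $u$-controlled array has values identically zero on $I$. We call that array a *witness*.

Thus a run may accumulate large residuals only if it also accumulates large gaps. The algorithms need neither $u$ nor a witness.

**Proposition 3.1.** Suppose the task has size at most $u$. Each of the following holds with probability at least $1-\delta$:

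1. Split returns an array with defect at most $u/32$.
2. Refine returns an array with defect at most $2^{-J}u$.

For a universal constant $C_1$, they use at most $C_1|I|\ell(\delta)$ and $2C_14^J|I|\ell(\delta)$ columns, respectively.

**Full algorithm.** RVR pads the horizon with zero-reward steps up to the next power of $K$. It calls Refine with rewards $r$, terminal value $0$ and $J=\lceil\log_2(2B/\epsilon)\rceil$, and returns the greedy policy $\hat\pi$.

**Corollary 3.2.** For $\epsilon\in(0,B]$, RVR uses $O(HB^2\ell(\delta)/\epsilon^2)$ columns. With probability at least $1-\delta$, it satisfies $\|V_t^\star-V_t^{\hat\pi}\|\le\epsilon$ for all $t$.

Both statements are proved in Appendix A.

## 4 RVR for offline data with stationary transitions

**Algorithm 3: Offline RVR**, with inputs $d,\epsilon,\delta,B$.

1. Let $n'=\lfloor n/2\rfloor$. Keep the pairs that occur at least $n'Hd/2$ times in the first $n'$ episodes.
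2. Form a reduced MDP that allows only the kept pairs. Merge all states without a kept action into one absorbing state with one action and zero reward.
3. Form column $i$ from the transition that follows the $i$-th visit to each kept pair in the next $n'$ episodes.
4. Run RVR on the reduced MDP with failure probability $\delta/2$. Choose arbitrary actions at the merged states. If the columns run out, return any policy.

**Theorem 4.1 (Episode complexity of RVR).** There is a universal constant $C$ with the following property. Let $d\in(0,1]$, $\epsilon\in(0,B]$, $\delta\in(0,1/4]$ and $m=\min\{SA,1/d\}$. If
$$n\ge C\,\frac{B^2}{d\epsilon^2}\log\frac m\delta, \tag{1}$$
then with probability at least $1-\delta$, the deterministic Markov policy returned by Algorithm 3 satisfies
$$V_t^{\hat\pi}(s)\ge V_t^{[d]}(s)-\epsilon\qquad\text{for all }t\text{ and }s.$$
In particular, it is $\epsilon$-optimal under Assumption 2.1.

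*Proof sketch.* With high probability, every pair with $\bar d^\mu\ge d$ is kept, and every kept pair has $\Omega(nHd)$ visits in the second half of the data. The reduced MDP has $O(m)$ pairs. The factor $H$ in the visit count cancels the one in Corollary 3.2. Appendix B gives the full proof.

**Improved dependence on $H$, $S$ and $\epsilon$.** Take $B=H$ and $d=d_m$. Compared with OPDVR, Theorem 4.1 extends the range from $\epsilon\le1$ to $\epsilon\le H$ and removes every logarithm of $H$ and $1/\epsilon$. Compared with Ren et al. (2021), it removes the term $SB/d\epsilon$ and all logarithms of $H$. Since $m\le1/d$, the bound does not grow with $H$, $S$ or $A$ once $B$ and $d$ are fixed and $SA\ge 1/d$.

**Optimality.** The remaining logarithm is necessary.

**Theorem 4.2 (Lower bound).** There is a universal $c_0>0$ with the following property. Let $S,A,H\ge2$, $0<d\le1/8$, $0<\epsilon\le B/256$ and $0<\delta\le1/4$. Suppose a learner is $\epsilon$-optimal with probability at least $1-\delta$ on every instance that satisfies Assumption 2.1 and has time-independent rewards in $[0,B/H]$. Then
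$$n\ge c_0\,\frac{B^2}{d\epsilon^2}\log\frac m\delta .$$
This holds even if the learner knows $\mu$ and may return a randomized, history-dependent policy.

The proof is in Appendix C. When $d\le1/(2SA)$, the hard instances satisfy $d_t^\mu(z)\ge d$ for all $t$ and $z$. They therefore belong to the class used in the lower bound of Yin, Bai and Wang (2021).

## 5 Discussions

**Choosing $d$.** The main inequality in Theorem 4.1 needs no coverage assumption, and $V^{[d]}$ can only increase as $d$ decreases. The learner can therefore use the smallest $d$ that satisfies (1), without knowing anything about $\mu$.

**Unreachable states.** Suppose $V_t^\star(s)\le B$ is known only on the set $\mathcal R$ of pairs $(t,s)$ reachable from the initial distribution. True and sampled transitions never leave $\mathcal R$. Setting the rewards outside $\mathcal R$ to zero therefore changes neither the values nor the algorithm's output on $\mathcal R$, and it makes the bound $B$ hold everywhere. So the guarantee of Theorem 4.1 still holds on $\mathcal R$.

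**Unknown rewards.** Suppose rewards are time-independent and random in $[0,B]$, with unknown means $r$. Estimate them from $N=\lceil8HB^2\ell/\epsilon^2\rceil$ separate samples per pair, where $\ell=\ell(\delta)$. With probability at least $1-\delta$, Bernstein's inequality gives $|\hat r-r|\le\sqrt{2Br\ell/N}+B\ell/N$ at every pair. By Cauchy–Schwarz, every run then satisfies
$$\rho[|\hat r-r|]\le B\sqrt{2H\ell/N}+BH\ell/N\le\epsilon .$$
Running RVR with $\hat r$ and the bound $2B$ gives error $3\epsilon$ with the same order of samples.

**Linear MDPs with anchor pairs.** Suppose $P(\cdot|z)=\sum_{k=1}^D\lambda_k(z)P(\cdot|z_k)$ for known convex weights, and define $\hat P$ by the same formula. Concavity gives the standard inequality $\sum_k\lambda_k(z)\sqrt{\sigma_f(z_k)}\le\sqrt{\sigma_f(z)}$. Hence Lemma A.1, the only concentration bound in Appendix A, holds with $D$ in place of $|\mathcal Z|$. So $O(HB^2\log(3D/\delta)/\epsilon^2)$ samples per anchor suffice. This removes the $\min\{S,D\}$ term from the corresponding bound of Ren et al. (2021).

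**Computational cost and limitations.** Each column is used in one backup per step of the padded horizon. Algorithm 3 therefore takes $O(nH^2)$ arithmetic operations. Unlike OPDVR, it stores empirical kernels. Our universal constants are very large, so the result identifies the order of the sample complexity but does not give practical sample sizes.

## 6 Conclusion

Offline RL with stationary transitions requires $\Theta(B^2\log(m/\delta)/d\epsilon^2)$ episodes throughout the range of Theorem 4.2, and RVR attains this order in polynomial time. Our analysis does not decide whether the plain plug-in policy also avoids the extra factor $S$, as Ren et al. (2021) conjectured.

# Appendix

## A Proofs for independent samples

In this appendix, $V^\star$ denotes the optimal values of the task under discussion. For a sequence $W$ of functions on states, $\sigma_W$ denotes the array $(\sigma_{W_{t+1}})_{t\in I}$.

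The function $\phi$ is a geometric mean of two linear functions. It is therefore concave and positively homogeneous, and hence superadditive. It is also nondecreasing in both arguments, and for $0\le\alpha\le1$,
$$u\le\phi(u,G)\le u+G/2,\qquad \alpha\phi(u,G)\le\phi(\alpha u,G),\qquad 2\phi(u,G)\le\phi(4u,G). \tag{2}$$

### A.1 Concentration and residual analysis

The first lemma averages over the steps instead of taking a union bound over them. This avoids a factor $\log H$.

**Lemma A.1.** Let $(W_{t+1})_{t\in I}$ be fixed functions with $\|W_{t+1}\|\le v$, and let $\hat P$ be the empirical kernel of $N$ columns. With probability at least $1-\delta$, there are numbers $y_t\ge0$ with $\sum_ty_t\le2|I|\ell(\delta)/N$ such that, at every step and pair,
$$|(\hat P-P)W_{t+1}|\le\sqrt{2\sigma_{W_{t+1}}y_t}+vy_t .$$

*Proof.* Let $y_t$ be the least nonnegative number for which the inequality holds at step $t$ for all pairs. Lemma D.1 gives $\Pr(Ny_t>x)\le2|\mathcal Z|e^{-x}$. Integrating this tail gives $\mathbb Ee^{Ny_t/2}\le1+2|\mathcal Z|\le3|\mathcal Z|$. By convexity,
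$$\mathbb E\exp\Big(\frac N{2|I|}\sum_ty_t\Big)\le\frac1{|I|}\sum_t\mathbb Ee^{Ny_t/2}\le3|\mathcal Z|.$$
Markov's inequality completes the proof. ∎

**Lemma A.2.** Let $Q$ be $u$-controlled.

(a) For all $t$, $\|V_t-V_t^\star\|\le u$. The greedy policy loses at most $2u$ from every step and state.

(b) If $Q'$ is $u$-controlled for the same task, its gaps satisfy $\rho[g']\le3\rho[g]+8u$ for every run.

(c) If the task has size at most $u$, then $\|V_t\|\le2u$ for all $t$, and $\rho[\sigma_V]\le64u(u+\rho[g])$ for every run.

*Proof.* Fix a run from $(t,s)$. Put $G=\rho[g]$, and let $R=\rho[c]+\mathbb Ef(s_{b+1})$ be its return. Telescoping the identity
$$V_t-PV_{t+1}=g_t+\xi_t+c_t \tag{3}$$
gives $V_t(s)-R=G+\rho[\xi]$. Hence
$$\tfrac12G-u\le V_t(s)-R\le\tfrac32G+u. \tag{4}$$

(a) By (4), every run has $R\le V_t(s)+u$. The greedy run has $G=0$, so its return is at least $V_t(s)-u$. Both claims follow.

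(b) Apply (4) and part (a) to both arrays:
$$\tfrac12\rho[g']-u\le V'_t(s)-R\le V_t(s)-R+2u\le\tfrac32G+3u.$$

(c) Let $Q^0$ be a witness. Part (a) applied to $Q^0$ gives $\|V^\star_t\|\le u$, so $\|V_t\|\le2u$. We have $c_t=-g_t^0-\xi_t^0-PV^0_{t+1}$, where the last term vanishes unless $t=b$. Using (b),
$$\rho[|c|]\le\tfrac32\rho[g^0]+2u\le\tfrac92G+14u .$$
By (3), the expected sum of $|V_{t'}-PV_{t'+1}|$ along the run is therefore at most $6G+15u$. Telescoping the squares now gives
$$\begin{aligned}\rho[\sigma_V]&=\mathbb Ef(s_{b+1})^2-V_t(s)^2+\mathbb E\sum_{t'=t}^b\Big(V_{t'}(s_{t'})^2-(PV_{t'+1})(z_{t'})^2\Big)\\&\le u^2+4u(6G+15u)\le64u(u+G).\qquad∎\end{aligned}$$

**Lemma A.3 (Restriction).** Let $(I,c,f)$ have size at most $u$, and let $I'\subseteq I$ be an interval. If $\|f'\|\le2u$, then $(I',c,f')$ has size at most $4u$. If $I'$ is a final segment of $I$, then $(I',c,f)$ has size at most $u$.

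*Proof.* Restrict the witness to $I'$. The second claim is immediate. For the first, extend a run on $I'$ to the end of $I$ by acting greedily for the witness. This adds no gap, so the original residuals satisfy $\rho[|\xi^0|]\le u+\frac12\rho[g^0]$ on $I'$. Replacing the terminal value by $f'$ changes only the last residual, by at most $\|f'\|+u\le3u$. ∎

**Lemma A.4 (Evaluating a reference).** Let the task have size at most $u$, and let $Q$ be a fixed $u$-controlled array. Let $\hat P=\mathrm{Fresh}(|I|,\beta,\delta)$ with $\beta\le1$, and put $\zeta_t=(\hat P-P)V_{t+1}$. With probability at least $1-\delta$, every run satisfies $\rho[|\zeta|]\le\beta\,\phi(u,\rho[g])$.

*Proof.* Lemma A.1 applies with $v=2u$ and gives $Y:=\sum_ty_t\le\beta^2/300$. By Cauchy–Schwarz and Lemma A.2(c),
$$\rho[|\zeta|]\le\sqrt{2Y\rho[\sigma_V]}+2uY\le\big(\sqrt{128Y}+2Y\big)\phi(u,\rho[g])\le\beta\,\phi(u,\rho[g]).\qquad∎$$

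**Lemma A.5 (Plug-in values).** Let the task have size at most $u$, and let $\hat P=\mathrm{Fresh}(|I|,\beta,\delta)$ with $\beta\le1$. With probability at least $1-\delta$, the optimal values $\hat V$ under $\hat P$ satisfy $\|\hat V_t-V_t^\star\|\le\beta u$ for all $t$.

*Proof.* Rescale so that $u=1$, and put $\lambda=\beta/136$. Define two deterministic arrays $Q^\pm$, with values $W^\pm$, by $W^\pm_{b+1}=f$ and
$$Q_t^\pm=c_t+PW_{t+1}^\pm\pm\lambda\sigma_{W_{t+1}^\pm}.$$
Their absolute residuals are $\lambda\sigma_{W^\pm}$. We claim that every run satisfies
$$\rho[\sigma_{W^\pm}]\le68\,(1+\rho[g^\pm]). \tag{5}$$

We use backward induction on the starting step $t$. For $t=b$, the claim follows from $\sigma_f\le1$. Suppose it holds for all starting steps after $t$. Since $68\lambda\le1/2$, the array $Q^\pm$ is $1$-controlled on $\{t+1,\dots,b\}$. That final segment has size at most $1$ by Lemma A.3. Lemma A.2(c), applied conditionally on $s_{t+1}$, bounds the contribution of the later steps by $64(1+\rho[g^\pm])$. It also gives $\|W^\pm_{t+1}\|\le2$, so step $t$ contributes at most $4$. This proves (5).

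By (5), both arrays are $(\beta/2)$-controlled. Lemma A.2 gives $\|W^\pm_t-V_t^\star\|\le\beta/2$ and $\|W_t^\pm\|\le2$.

Apply Lemma A.1 to $W^+$ and to $W^-$, each with failure probability $\delta/2$. Since $\ell(\delta/2)\le2\ell(\delta)$, we get $\sum_ty_t^\pm\le\beta^2/150$. Moreover,
$$\sqrt{2\sigma y}+2y\le\lambda\sigma+\Big(\frac1{2\lambda}+2\Big)y\le\lambda\sigma+\frac{70y}\beta .$$
It follows that
$$c_t+\hat PW^+_{t+1}\le Q_t^++70y_t^+/\beta,\qquad c_t+\hat PW^-_{t+1}\ge Q_t^--70y_t^-/\beta .$$
Because $\hat P$ is a stochastic kernel, backward induction gives
$$W_t^--\tfrac{70}{150}\beta\le\hat V_t\le W_t^++\tfrac{70}{150}\beta .$$
Together with $\|W^\pm_t-V_t^\star\|\le\beta/2$, this proves the lemma. ∎

### A.2 The recursion: proof of Proposition 3.1

Every call reads a deterministic number of columns, and its input depends only on earlier columns. We may therefore condition on its input and treat it as fixed. The $K$ calls that share columns do not use one another's outputs. We combine their guarantees by a union bound, which requires no independence.

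We use induction on $|I|$.

**Step 1: Split with $|I|=1$.** The residual is $(\hat P-P)f$. By Lemma A.1, with probability at least $1-\delta/2$ its absolute value is at most $u(\sqrt{2y}+y)$, where $y\le\theta^2/300$. This is below $u/32$, so the defect is at most $u/32$ by (2).

**Step 2: from Split to Refine at the same length.** Put $u_j=2^{-j}u$. We show that $Q^j$ has defect at most $u_j$, provided that all calls to Split and all applications of Lemma A.4 succeed. The total failure probability is at most $2\sum_{j=0}^{J-1}\delta_j\le\delta$.

The claim for $j=1$ follows from the guarantee for Split. Suppose it holds for $j$, and let $\zeta_t=(\hat P-P)V^j_{t+1}$. Lemma A.4 gives
$$\rho[|\zeta|]\le\frac{2^{-j}}{40}\,\phi(u,\rho[g^j])\le\phi(u_j,\rho[g^j]). \tag{6}$$

In the shaped task $(I,c^j,0)$, the array $-g^j$ has zero values, gaps $g^j$ and residuals $-g^j-c^j=\xi^j-\zeta$. By (2) and (6),
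$$\rho[|\xi^j-\zeta|]\le2\phi(u_j,\rho[g^j])\le\phi(4u_j,\rho[g^j]).$$
So $-g^j$ is a witness that the shaped task has size at most $4u_j$. Split therefore returns an array $\tilde Q$ with defect at most $u_j/8$.

The array $Q^{j+1}=V^j+\tilde Q$ has the same gaps as $\tilde Q$. Substituting the definition of $c^j$ shows that its residuals in the original task are $\xi^{j+1}=\tilde\xi+\zeta$.

Fix a run and put $G=\rho[g^{j+1}]$. Both $-g^j$ and $\tilde Q$ are $4u_j$-controlled for the shaped task. Lemma A.2(b) gives
$$\rho[g^j]\le3G+32u_j\le3G+16u,$$
so $\phi(u,\rho[g^j])\le5\phi(u,G)$. The first inequality in (6) now yields $\rho[|\zeta|]\le\phi(u_j/8,G)$. Hence
$$\rho[|\xi^{j+1}|]\le2\phi(u_j/8,G)\le\phi(u_{j+1},G).$$

**Step 3: from Refine at length $|I|/K$ to Split at length $|I|$.** By Lemma A.5, with probability at least $1-\delta/2$ we have $\|\hat V_t-V_t^\star\|\le\theta u$ for all $t$. In particular $\|\hat V_t\|\le2u$, so every block task has size at most $4u$ by Lemma A.3. Except with a further probability $\delta/2$, every $Q^{(k)}$ has defect at most $4\theta u$ for its block task.

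By Lemma A.2(a), the values of $Q^{(k)}$ are within $4\theta u$ of the optimal values of that block task. These are within $\theta u$ of $V^\star$, because the terminal value is. Thus the values of $Q^{(k)}$ are within $6\theta u$ of $\hat V$.

Concatenation preserves all gaps. It changes residuals only at the last step of a block, where the values of the next block replace $\hat V$. Each such change is at most $6\theta u$.

Fix a run on $I$, and let $G_k$ be its expected total gap in block $k$. Conditionally on the state in which it enters a block, it is a run of that block task. By Jensen's inequality, its expected absolute residual in block $k$ is at most
$$\phi(4\theta u,G_k)+6\theta u\le\phi(10\theta u,G_k).$$
Summing over the blocks and using superadditivity gives
$$\rho[|\xi|]\le\phi(10K\theta u,\rho[g])\le\phi(u/32,\rho[g]),$$
since $10K\theta=10/512$. This completes the proof of correctness.

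**Step 4: counting columns.** Let $\mathsf S(T,\delta)$ and $\mathsf R(T,J,\delta)$ be the numbers of columns used by Split and Refine at length $T$. Put $C_1=2\cdot10^6\cdot4^{21}$. We show by induction that $\mathsf S(T,\delta)\le C_1T\ell(\delta)$ for all $\delta$.

A call $\mathrm{Fresh}(T,\beta,\delta)$ uses at most $601T\ell(\delta)/\beta^2$ columns. So the first line of Split uses at most $1202\cdot4^{21}T\ell(\delta)$ columns, which settles $T=1$. If the claim holds at length $T$, then
$$\mathsf R(T,J,\delta)\le T\sum_{j=0}^{J-1}(C_1+10^64^j)\,\ell(\delta_j). \tag{7}$$

Inside Split at length $KT$, the calls to Refine share their columns and are counted once. All their parameters $\delta_j$ are at least $2^{-35}\delta$, and $\ell(2^{-35}\delta)\le26\ell(\delta)$. Since $21\cdot26=546$ and $K=4096$,
$$\mathsf S(KT,\delta)\le\Big(1202\cdot4^{21}+\frac{546}{4096}\big(C_1+10^64^{21}\big)\Big)KT\ell(\delta)\le C_1KT\ell(\delta).$$

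Finally, $\ell(\delta_j)\le(J-j+2)\ell(\delta)$ and $\sum_{i\ge1}(i+2)4^{-i}=10/9$. So (7) gives $\mathsf R(T,J,\delta)\le2C_14^JT\ell(\delta)$. ∎

### A.3 Proof of Corollary 3.2

The padded horizon is less than $KH$. The zero array has zero gaps and residuals $-r$, and every run has $\rho[r]\le B$. So the padded task has size at most $B$.

By Proposition 3.1, the output has defect at most $2^{-J}B\le\epsilon/2$ with probability at least $1-\delta$. Lemma A.2(a) gives the policy guarantee. The column count follows from $4^J\le16B^2/\epsilon^2$. ∎

## B Proof of Theorem 4.1

**Step 1: visit counts.** In either half of the data, the number of visits to $z$ divided by $H$ is a sum of $n'$ independent variables in $[0,1]$. Its mean is $n'\bar d^\mu(z)$. By (1) we may assume $n'd\ge2$. Lemma D.2 bounds three kinds of failure.

1. A pair with $\bar d^\mu\ge d$ is not kept. This has probability at most $e^{-n'd/8}$, and there are at most $m$ such pairs.
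2. A pair with $p=\bar d^\mu(z)<d/16$ is kept. This has probability at most $(2ep/d)^{n'd/2}\le(16p/d)e^{-n'd/2}$. The factors $16p/d$ sum to at most $\min\{SA,16/d\}\le16m$.
3. A pair with $\bar d^\mu\ge d/16$ has fewer than $n'Hd/32$ visits in the second half. This has probability at most $e^{-n'd/128}$, and there are at most $16m$ such pairs.

The total probability is at most $33me^{-n'd/128}$. This is at most $\delta/2$ when $C$ is large enough. Let $E$ be the event that none of these failures occurs.

**Step 2: independent columns.** For each pair $z$, draw in advance an infinite independent sequence from $P(\cdot|z)$. Generate the second half of the data by using the $i$-th entry of this sequence at the $i$-th visit to $z$. This gives the episodes their correct distribution.

Condition on the first half, which fixes the reduced MDP. That MDP has at most $\min\{SA,2/d\}+1\le3m$ pairs. After merging states, the pre-drawn sequences form independent columns for it. Any of its policies earns at least as much in the original MDP, because rewards are nonnegative. In particular, its optimal values are at most $B$.

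Corollary 3.2 therefore applies to RVR run on the pre-drawn columns. That run succeeds with probability at least $1-\delta/2$ and reads $O(HB^2\log(m/\delta)/\epsilon^2)$ columns. For large enough $C$, this number is at most $n'Hd/32$. On $E$ the dataset contains all these columns, so Algorithm 3 returns the same policy. A union bound gives total failure probability at most $\delta$.

**Step 3: comparison of values.** On $E$, every pair with $\bar d^\mu\ge d$ is kept. The optimal values of the reduced MDP are therefore at least $V^{[d]}$ at unmerged states, and $V^{[d]}=0$ at merged states. Since $\hat\pi$ earns at least its reduced value in the original MDP, $V_t^{\hat\pi}\ge V_t^{[d]}-\epsilon$ for all $t$. ∎

## C Proof of Theorem 4.2

Rescale the rewards so that $B=H$.

**Step 1: the instances.** Choose $2\le S'\le S$ and $2\le A'\le A$ with $m/4\le S'A'\le1/(2d)$. To find them, start at $(2,2)$ and increase one coordinate at a time while the upper constraints allow. Each increase multiplies the product by at most $3/2$, so the final product is at least $m/4$.

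There are $S'-1$ *live* states with reward $1$, and an absorbing sink with reward $0$. Any remaining states are absorbing and have reward $0$. At a live state $s$, action $a$ moves to the sink with probability $p(s,a)$ and otherwise stays at $s$. Put
$$p=\frac1{2H},\qquad\Delta=\frac{64\epsilon}{H^2}\le\frac p2 .$$

- In $M_0$, we set $p(s,1)=p-\Delta$ and $p(s,a)=p$ for $a\ne1$.
- For each $z=(s,a)$ with $s$ live and $2\le a\le A'$, the instance $M_z$ differs from $M_0$ only in that $p(z)=p-2\Delta$.

The number of alternatives is $L=(S'-1)(A'-1)\ge\max\{1,m/16\}$.

The initial distribution puts mass $2dA'$ on each live state. The remaining mass, which is at least $2dA'$, is on the sink. The behavior policy is uniform on the first $A'$ actions.

Under any actions, a trajectory stays at its live state throughout the episode with probability at least $1/2$. So $d\le d_t^\mu(s,a)\le2d$ for live $s$ and $a\le A'$. The first $A'$ actions at the sink have occupancy at least $2d$. Hence Assumption 2.1 holds in every instance.

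**Step 2: a good policy identifies the instance.** Fix a policy and a live state $s$. Let $a_1,\dots,a_H$ be the random actions it would take if it remained at $s$. Their distribution does not depend on the instance. Define a probability vector on actions by
$$w_s(a)=\frac{2}{H(H-1)}\sum_{t=1}^H(H-t)\Pr(a_t=a).$$

Let $a^\star$ be the action with the smallest exit probability at $s$. Since $V_{t+1}^\star(s)\ge(H-t)/2$, any other action at step $t$ has optimality gap at least $\Delta(H-t)/2$. The loss of a policy is its expected sum of optimality gaps. Given the action sequence, the trajectory is still at $s$ with probability at least $1/2$. Therefore
$$V_1^\star(s)-V_1^\pi(s)\ge\frac\Delta4\sum_t(H-t)\Pr(a_t\ne a^\star)\ge4\epsilon\,(1-w_s(a^\star)).$$

An $\epsilon$-optimal policy thus has $w_s(a^\star)\ge3/4$ at every live state. Any two instances have different best actions at some live state, so no policy is $\epsilon$-optimal for both.

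**Step 3: information.** Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the data and the learner's output under $M_0$ and $M_z$. Let $E_z$ be the event that the output is $\epsilon$-optimal for $M_z$. By Step 2, these events are disjoint and each implies failure on $M_0$. So some $z$ has $\mathbb P_0(E_z)\le\delta/L$, while $\mathbb P_z(E_z)\ge1-\delta$. The data-processing inequality gives
$$\mathrm{KL}(\mathbb P_z\|\mathbb P_0)\ge(1-\delta)\log\frac L\delta-\log2\ge\frac14\log\frac L\delta\ge\frac1{12}\log\frac m\delta .$$
Here we used $\delta\le1/4$, $L/\delta\ge4$ and $m\le16L$.

The two instances differ only at $z$, which is visited at most $2dH$ times per episode in expectation. Bounding the Bernoulli KL divergence by the $\chi^2$ divergence and applying the chain rule gives
$$\mathrm{KL}(\mathbb P_z\|\mathbb P_0)\le2ndH\,\frac{4\Delta^2}{p(1-p)}\le32ndH^2\Delta^2=2^{17}\,\frac{nd\epsilon^2}{H^2}.$$
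Comparing the two bounds proves the theorem with $c_0=2^{-17}/12$. ∎

## D Technical lemmas

Both inequalities are standard; see Boucheron, Lugosi and Massart (2013, Chapter 2).

**Lemma D.1 (Bernstein).** Let $Y_1,\dots,Y_N$ be i.i.d. with variance $\sigma$ and $|Y_i|\le v$. For every $x\ge0$,
$$\Pr\left(\Big|\frac1N\sum_iY_i-\mathbb EY_1\Big|>\sqrt{\frac{2\sigma x}N}+\frac{vx}N\right)\le2e^{-x}.$$

**Lemma D.2 (Chernoff).** Let $Y$ be a sum of independent variables in $[0,1]$, with $\mathbb EY=\nu$. Then $\Pr(Y\le\nu/2)\le e^{-\nu/8}$, and $\Pr(Y\ge y)\le(e\nu/y)^y$ for every $y>\nu$.
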